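\documentclass[11pt]{article}

\usepackage{a4wide}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{example}[definition]{Example}
\newtheorem{prop}[definition]{Proposition}
\newenvironment{proof}{\begin{trivlist}\item{\bf Proof:}}{\hfill QED\end{trivlist}}

\newcommand{\three}{\mathbf{3}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\lap}{\trianglelefteq}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\Sh}{\mathrm{Sh}}
\newcommand{\stopdef}{\hfill$\blacksquare$}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\maj}{maj}

\begin{document}

\title{Networks of Analysts in Time-Stamped Claim Logic:\\ Trust and Graph Colouring}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The aim of this paper is to determine which ways of weighing evidence arise when the verdict of one analyst, in the sense of the Time-Stamped Claim Logic of Rasga, Sernadas, Karafili and Vigan\`o, serves as a source for another. We consider finite acyclic networks of analysts with finite orders of trust. The networks that consult all their sources compute exactly the monotone three-valued rules that treat a claim and its opposite alike and follow a source who speaks alone. We attach to each such rule a graph: its vertices are the ties of the rule, and two ties are adjacent when they can occur at two different times. For every $w\geq 2$, we prove that trust orders of width at most $w$ suffice to compute the rule if and only if this graph is $w$-colourable. The case $w=2$ corresponds to the theorem of Fishburn and Fine on representative systems. More generally, allowing silent agents, we characterize the rules generated by any set of rules that generates two-member majority. In a case study, we show that majority with a blocking minority of $k\leq n/2$ among $n$ sources needs width exactly $n-2k+2$, and that requiring a lead of two in every dispute needs width $(1+o(1))\log_2\log_2 n$.
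\end{abstract}

\section{Introduction}\label{sec:intro}

The aim of this paper is to understand what analysts can achieve by trusting other analysts. In the Time-Stamped Claim Logic of Rasga, Sernadas, Karafili and Vigan\`o~\cite{rskv}, a source may affirm that an event took place at a given time, deny it, or stay silent. An analyst settles the conflicts by means of an order of trust, in which some sources may be incomparable. The verdict is again an affirmation, a denial or silence, and it obeys the same constraint as the claims of a source: affirming one time means denying all the others. So a verdict can be handed to a second analyst as evidence. This is common in the attribution of cyber-attacks, where the sources are often security companies that have weighed sources of their own.

We ask which rules for weighing evidence are computed by finite acyclic networks of analysts, and how many pairwise incomparable sources an analyst in such a network must be prepared to face. The largest number of pairwise incomparable elements of an order is its \emph{width}. One might expect width two to be always enough, since in related formalisms all combinations reduce to binary ones~\cite{ars,gs}. Here no bound on the width is enough, and the width that is needed is a chromatic number.

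By a \emph{rule} we mean a monotone function from the opinions of $n$ sources to a verdict that treats a claim and its opposite alike and follows any source who speaks alone. A \emph{tie} is a list of opinions, not all silent, on which the rule is silent. Two ties are adjacent in the \emph{tie graph} when the sources can hold one at some time and the other at a different time. We prove the following.
\begin{itemize}
\item Every rule is computed by a network of analysts. For $w\geq2$, orders of width at most $w$ suffice if and only if the tie graph is $w$-colourable (Proposition~\ref{prop:width}).
\item Suppose that analysts are replaced by any set $\cG$ of rules that generates two-member majority, and that silent agents are available. Then a rule can be built from $\cG$ if and only if each component of its tie graph can be mapped, preserving order and negation, into the ties of one member of $\cG$ (Propositions~\ref{prop:sound} and~\ref{prop:complete}). There are continuum many classes of rules generated in this way (Proposition~\ref{prop:graphs}).
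\item Following the majority of $n$ sources unless $k\leq n/2$ of them dissent needs width exactly $n-2k+2$ (Proposition~\ref{prop:jury}).
\item Requiring a lead of two whenever $n\geq3$ sources disagree needs width $\Lambda(n)$ or $\Lambda(n)+1$, and exactly $\Lambda(n)$ for all sufficiently large $n$. Here $\Lambda(n)$ is the least size of a set carrying at least $n$ maximal intersecting families (Proposition~\ref{prop:lead}).
\end{itemize}
The closest earlier result is the characterization of iterated majority voting by Fishburn and Fine~\cite{fis71,fine,fis75}. In our terms it says that the rules obtained are those with a bipartite tie graph, so it describes the level $w=2$ of our hierarchy.

The paper is organized as follows. Section~\ref{sec:networks} defines networks and Section~\ref{sec:ties} introduces the tie graph. Sections~\ref{sec:sound} and~\ref{sec:complete} show that our criterion for generating a rule is necessary and sufficient, and Section~\ref{sec:width} applies it to orders of trust. Section~\ref{sec:case} contains the case study. Section~\ref{sec:related} compares our results with earlier work, and Section~\ref{sec:conc} lists some open questions.

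\section{The Verdicts of Analysts and of Networks}\label{sec:networks}

In this section, we recall the part of the semantics of~\cite{rskv} that we need. The sequent calculus will not be used.

We write $-1,0,1$ for the truth values $0,\frac12,1$ of~\cite{rskv}, that is, for denial, silence and affirmation. Let $\three=\{-1,0,1\}$ and $[n]=\{1,\dots,n\}$. The opinions of $n$ agents about a fixed event at one time form a \emph{profile} $x\in\three^n$. Profiles are ordered, added and negated coordinatewise in $\mathbb Z^n$. We put
$$
x^+=\{i: x_i=1\},\qquad x^-=\{i:x_i=-1\},\qquad \supp x=x^+\cup x^-,\qquad \Sigma x=x_1+\dots+x_n .
$$
A profile is \emph{mixed} when $x^+$ and $x^-$ are both non-empty. We write $\one_S$ for the indicator vector of $S$, and $e_i$ for $\one_{\{i\}}$.

An agent who affirms the event at one time must deny it at every non-equivalent time. Hence profiles $x$ and $y$ can occur at two non-equivalent times exactly when
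$$
x+y\leq 0,\qquad\text{that is,}\qquad x^+\subseteq y^- \ \text{ and }\ y^+\subseteq x^- .
$$
In this case we call them \emph{compatible}.

Trust is a preorder in~\cite{rskv}, but equally trusted agents are required to agree, so we may identify them. A \emph{trust order} $Q$ is therefore a partial order $\lap$ on some $[m]$ with $m\geq1$, larger elements being more trusted. For $\epsilon=\pm1$, the semantics accepts the claim of sign $\epsilon$ when\footnote{We take the auxiliary agent variable in the satisfaction clause for $a:\boxdot\phi$ to be fresh, in agreement with the informal explanation and the calculus in~\cite{rskv}.}
\begin{enumerate}
\item[(i)] for every $i$ with $x_i=-\epsilon$ there is $j$ with $i\lap j$ and $x_j=\epsilon$, and
\item[(ii)] for some $i$ with $x_i=\epsilon$ there is no $j$ with $i\lap j$ and $x_j=-\epsilon$.
\end{enumerate}
As $Q$ is finite, (i) says that no maximal element of $\supp x$ has value $-\epsilon$. Given (i), condition (ii) says that $x\neq0$. This leads to the following definition.

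\begin{definition}
The \emph{verdict} of a trust order $Q$ on $[m]$ is the map $v_Q:\three^m\to\three$ such that $v_Q(x)=\epsilon\in\{-1,1\}$ if $x\ne0$ and all maximal elements of $\supp x$ have value $\epsilon$, and $v_Q(x)=0$ otherwise. \stopdef
\end{definition}

We write $u_m$ for the verdict of $m$ pairwise incomparable agents. It is $0$ on mixed profiles and $\sgn\Sigma x$ on the others. In particular, $u_2$ is \emph{two-member majority},
$$
a\oplus b=\sgn(a+b).
$$
The verdict of a chain is called \emph{lexicographic}: it returns the first non-zero entry in a fixed ordering of the agents. For two agents we write $a\rhd b$, which is $a$ if $a\neq0$ and $b$ otherwise. Checking the three values of $a$ shows that
\begin{equation}\label{eq:override}
a\rhd b=a\oplus(a\oplus b).
\end{equation}

\begin{definition}
A \emph{rule} on $n\geq1$ sources is a map $f:\three^n\to\three$ that is
\begin{itemize}
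\item \emph{odd}: $f(-x)=-f(x)$;
\item \emph{monotone}: $f(x)\leq f(y)$ whenever $x\leq y$;
\item \emph{faithful}: $f(e_i)=1$ for every $i\in[n]$. \stopdef
\end{itemize}
\end{definition}

A rule is applied separately at each time. Monotonicity is then forced by the time-stamps: since $x+y\leq0$ means $x\leq-y$, an odd map is monotone if and only if it sends compatible profiles to compatible verdicts. Note also that an odd map $f$ is monotone as soon as $f^{-1}(1)$ is upward closed, and that every rule satisfies
\begin{equation}\label{eq:unmixed}
f(x)=\sgn\Sigma x\qquad\text{whenever $x$ is not mixed.}
\end{equation}

Every $v_Q$ is a rule. Indeed, it is odd and faithful, and $v_Q(x)=1$ if and only if $x^+\neq\emptyset$ and each element of $x^-$ lies below an element of $x^+$. This condition is preserved when $x$ increases.

\begin{definition}
Let $\cG$ be a set of rules. A \emph{network over $\cG$} is a term built from the variables $x_1,\dots,x_n$ and the constant $0$ by applying members of $\cG$. We write $[\cG]$ for the set of rules computed by such networks, and call sets of this form \emph{closed classes}.

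A \emph{network of analysts} is a network over the verdicts of trust orders. The \emph{width} $W(f)$ of a rule $f$ is the least $w\geq1$ such that $f$ is computed by a network of analysts whose trust orders all have width at most $w$. \stopdef
\end{definition}

A source may be consulted many times, and the constant $0$ stands for a silent agent. Substitution of terms gives $[[\cG]]=[\cG]$.

Every network computes an odd monotone map. By~\eqref{eq:unmixed} and induction, its value at $e_i$ is $1$ if $x_i$ occurs in it and $0$ otherwise. So a network in which all of $x_1,\dots,x_n$ occur computes a rule.

\begin{example}\em\label{ex:maj}
Three witnesses are asked whether a crime took place on Monday. A junior analyst hears the first two and does not rank them. A senior analyst trusts the junior analyst more than the third witness. Together they compute
$$
\maj(x_1,x_2,x_3)=(x_1\oplus x_2)\rhd x_3,
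$$
which is the majority opinion whenever all three witnesses speak. No single analyst does this, because a verdict never contradicts a maximal agent of the trust order. \stopdef
\end{example}

\section{The Ties of a Rule}\label{sec:ties}

We now define the structure that controls which networks can compute a rule.

\begin{definition}
A \emph{tie} of a rule $f$ is a profile $x\neq0$ with $f(x)=0$. The set of ties is denoted by $T_f$, and $f$ is \emph{decisive} when $T_f=\emptyset$. The \emph{tie graph} $G_f$ has vertex set $T_f$, two ties being adjacent when they are compatible.

A \emph{morphism} is an odd monotone map between two sets of profiles that are closed under negation. \stopdef
\end{definition}

By~\eqref{eq:unmixed} every tie is mixed, so $G_f$ has no loops. Each tie $x$ is adjacent to $-x$, so the connected components of $G_f$ are closed under negation. Ties $x\leq y$ lie in the same component, since both are adjacent to $-y$. Morphisms preserve compatibility, so a morphism between sets of ties is a graph homomorphism. We write $\chi$ and $\omega$ for the chromatic number and the clique number, both being $0$ for the empty graph.

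The cliques of $G_f$ have a direct meaning: $\omega(G_f)$ is the largest number of different times about all of which the rule can be silent, although some source has spoken about one of them.

\begin{prop}\label{prop:clique}
Let $f$ be a rule and $k\geq1$. Then $\omega(G_f)\geq k$ if and only if there are pairwise compatible profiles $x^1,\dots,x^k$, not all zero, with $f(x^1)=\dots=f(x^k)=0$.
\end{prop}
\begin{proof}
A clique provides such profiles. Conversely, if some $x^s$ were zero, then all the others would be $\leq0$, and hence zero by~\eqref{eq:unmixed}. So all of them are ties. They are distinct because no tie is compatible with itself.
\end{proof}

\begin{prop}\label{prop:dilworth}
Let $Q$ be a trust order of width $w$. If $w=1$, then $v_Q$ is decisive. If $w\geq2$, then $\omega(G_{v_Q})=\chi(G_{v_Q})=w$.
\end{prop}
\begin{proof}
The first statement is clear. Let $w\geq 2$ and let $A$ be an antichain of size $w$. The profiles $e_i-\one_{A\setminus\{i\}}$, for $i\in A$, form a clique of ties.

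By Dilworth's theorem~\cite{dil}, $Q$ can be partitioned into $w$ chains. For each tie $x$, choose a maximal element $i(x)$ of $\supp x$ with value $1$, and colour $x$ by the chain containing $i(x)$. Suppose that adjacent ties $x$ and $y$ have the same colour, say with $i(x)\lap i(y)$. Then $i(y)\in y^+\subseteq x^-$. So $i(y)$ is an element of $\supp x$ strictly above $i(x)$, a contradiction.
\end{proof}

\begin{example}\em\label{ex:three}
Suppose that the witnesses of Example~\ref{ex:maj} date the crime to Monday, Tuesday and Wednesday, respectively. The profiles for these days are $(1,-1,-1)$, $(-1,1,-1)$ and $(-1,-1,1)$. An analyst who does not rank the witnesses is silent about all three days, and the profiles form a triangle in $G_{u_3}$. \stopdef
\end{example}

We end the section with two constructions. The first changes a rule on some of its ties.

\begin{prop}\label{prop:patch}
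Let $f$ be a rule, $C$ a union of components of $G_f$, and $\psi:C\to\three$ a morphism. Let $f_\psi$ be equal to $\psi$ on $C$ and to $f$ elsewhere. Then $f_\psi$ is a rule, and its set of ties is $(T_f\setminus C)\cup\psi^{-1}(0)$.
\end{prop}
\begin{proof}
Since $C$ is closed under negation and consists of mixed profiles, only monotonicity needs an argument. Let $x\leq y$. There is nothing to prove if both or neither belong to $C$. Suppose that $x\in C$ and $y\notin C$. Then $f(y)\geq0$, and $y\neq0$ because $x$ is mixed. Moreover, $y$ is not a tie, since it would then lie in the component of $x$. So $f_\psi(y)=1\geq f_\psi(x)$. The remaining case follows by negation.
\end{proof}

The second turns a colouring, which need not respect order or negation, into a morphism.

\begin{prop}\label{prop:lift}
Let $f$ be a rule and $c$ a homomorphism from $G_f$ to a loopless graph $H$ on $[m]$. Then there is a morphism $\varphi:T_f\to\three^m$ such that, for every tie $x$, the profile $\varphi(x)$ is mixed and each vertex in $\varphi(x)^+$ is adjacent in $H$ to each vertex in $\varphi(x)^-$.
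\end{prop}
\begin{proof}
Put $A(x)=\{c(y): y\in T_f,\ y\leq x\}$. This set contains $c(x)$ and grows with $x$. If $y\leq x$ and $y'\leq-x$, then $y+y'\leq0$. Hence each vertex in $A(x)$ is adjacent to each vertex in $A(-x)$, and in particular the two sets are disjoint. Take $\varphi(x)=\one_{A(x)}-\one_{A(-x)}$.
\end{proof}

\section{Soundness}\label{sec:sound}

In this section, we show that the ties of a network cannot be more complicated than those of its members. The reason is that a single member is responsible for a whole component of ties.

\begin{prop}\label{prop:sound}
Let $\cG$ be a set of rules and $f\in[\cG]$. Then, for every component $C$ of $G_f$, there are $g\in\cG$ and a morphism $C\to T_g$.
\end{prop}
\begin{proof}
Let $\tau$ be a network over $\cG$ that computes $f$. Call a subterm \emph{null} if its value is $0$ at every profile in $C$. The term $\tau$ is null. Since $C$ contains a non-zero profile, some variable $x_i$ is not null, and this variable occurs in $\tau$ because $f(e_i)\neq f(0)$. On the path from the root of $\tau$ to an occurrence of $x_i$, there is therefore a null subterm $g(\sigma_1,\dots,\sigma_m)$ with an argument that is not null. Define
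$$
\varphi(x)=(\sigma_1(x),\dots,\sigma_m(x))\qquad\text{for } x\in C.
$$
This map is odd, monotone and not identically zero, and $g(\varphi(x))=0$ for all $x\in C$.

It remains to show that $\varphi$ never vanishes. Suppose that $\varphi(x)=0$ and that $y$ is adjacent to $x$. Then $\varphi(y)\leq\varphi(-x)=0$. As $g(\varphi(y))=0$, equation~\eqref{eq:unmixed} gives $\varphi(y)=0$. Since $C$ is connected, $\varphi$ would vanish on all of $C$, a contradiction.
\end{proof}

For instance, no network of analysts of width two, however large, can imitate the analyst of Example~\ref{ex:three}: a triangle has no homomorphism to a bipartite graph.

\section{Completeness}\label{sec:complete}

We now prove the converse of Proposition~\ref{prop:sound} when two-member majority is available. The proof is by induction on the number of ties. The base case uses the interpolation argument of Baker and Pixley~\cite{bp}.

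\begin{prop}\label{prop:decisive}
Every decisive rule is computed by a network over $\{\oplus\}$ in which the constant $0$ does not occur.
\end{prop}
\begin{proof}
Let $D$ be the set of decisive rules on $n$ sources computed by such networks. By~\eqref{eq:override}, $D$ contains the lexicographic rules. Its members take the values $\pm1$ on all non-zero profiles, so by Example~\ref{ex:maj} the pointwise majority of three members of $D$ is in $D$.

Let $h$ be a decisive rule. We show, by induction on $|S|$, that for every non-empty $S\subseteq h^{-1}(1)$ some member of $D$ equals $1$ on $S$.

Let $S=\{x,y\}$, possibly with $x=y$. Since $h(x)=1$ and $h(-y)=-1$, we have $x\not\leq-y$. After exchanging $x$ and $y$ if necessary, there is $i$ with $x_i=1$ and $y_i\geq0$. If $y_i=1$, take a lexicographic rule that starts with $i$. If $y_i=0$, choose $j\in y^+$, which exists because $h(y)=1$, and take a lexicographic rule that starts with $i,j$.

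If $|S|\geq3$, choose distinct $s_1,s_2,s_3\in S$ and, by induction, $d_l\in D$ equal to $1$ on $S\setminus\{s_l\}$. Then $\maj(d_1,d_2,d_3)$ equals $1$ on $S$.

Finally, a member of $D$ that equals $1$ on $h^{-1}(1)$ is $h$ itself, because both maps are odd and $h$ is decisive.
\end{proof}

\begin{prop}\label{prop:complete}
Let $\cG$ be a set of rules with $\oplus\in[\cG]$, and let $f$ be a rule. Suppose that for every component $C$ of $G_f$ there are $g\in\cG$ and a morphism $C\to T_g$. Then $f\in[\cG]$.
\end{prop}
\begin{proof}
We use induction on $|T_f|$. If there are no ties, Proposition~\ref{prop:decisive} applies. Otherwise, choose a component $C$, a rule $g\in\cG$ and a morphism
$$
\varphi=(\varphi_1,\dots,\varphi_m):C\to T_g .
$$
Let $J$ be the set of those $j$ for which $\varphi_j$ is not identically zero. It is non-empty because $0\notin T_g$. Put $h_j=f_{\varphi_j}$ for $j\in J$, and let $h_j$ be the constant $0$ for $j\notin J$.

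Let $j\in J$. By Proposition~\ref{prop:patch}, $h_j$ is a rule whose ties form a proper subset of $T_f$. Each component of $G_{h_j}$ lies in a component of $G_f$, so $h_j$ inherits the hypothesis by restriction of morphisms. By induction, $h_j\in[\cG]$.

We claim that $f=g(h_1,\dots,h_m)$. At $x\in C$, the right-hand side is $g(\varphi(x))=0=f(x)$. At $x\notin C$, it is $g(f(x)\one_J)$, which equals $f(x)$ by~\eqref{eq:unmixed}.
\end{proof}

Together, Propositions~\ref{prop:sound} and~\ref{prop:complete} describe the members of every closed class that contains $\oplus$.

\section{The Width of a Rule}\label{sec:width}

We can now answer the question raised in the introduction.

\begin{prop}\label{prop:width}
Let $f$ be a rule, $w\geq2$, and $Q$ any trust order of width exactly $w$. The following are equivalent:
\begin{enumerate}
\item[(a)] $W(f)\leq w$;
\item[(b)] $\chi(G_f)\leq w$;
\item[(c)] $f=u_w(h_1,\dots,h_w)$ for some decisive rules $h_1,\dots,h_w$;
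\item[(d)] $f\in[\{v_Q\}]$.
\end{enumerate}
Consequently, $W(f)=1$ if $f$ is lexicographic, and otherwise
$$
W(f)=\max\{2,\chi(G_f)\}.
$$
\end{prop}
\begin{proof}
(a)$\Rightarrow$(b). By Proposition~\ref{prop:sound}, each component of $G_f$ has a homomorphism to the tie graph of a trust order of width at most $w$. That graph is $w$-colourable by Proposition~\ref{prop:dilworth}.

(b)$\Rightarrow$(c). Apply Proposition~\ref{prop:lift} with the complete graph on $[w]$ to obtain a morphism $\varphi:T_f\to\three^w$ with mixed values. Fix a lexicographic rule $\ell$ on the sources of $f$ and put
$$
h_j(x)=f_{\varphi_j}(x)\rhd\ell(x)\qquad\text{for } j\in[w].
$$
By Proposition~\ref{prop:patch} these are rules, and they are decisive because $\ell$ is. If $x$ is not a tie, then $h_j(x)=f(x)$ for all $j$. If $x$ is a tie, then $h_j(x)=\varphi_j(x)$ whenever $\varphi_j(x)\neq0$, so $(h_1(x),\dots,h_w(x))$ is mixed. In both cases $u_w$ returns $f(x)$.

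(c)$\Rightarrow$(d). Substituting $0$ for the agents outside an antichain of size $w$, or of size $2$, turns $v_Q$ into $u_w$, or into $\oplus$. Now apply Proposition~\ref{prop:decisive}.

(d)$\Rightarrow$(a) holds by definition.

Finally, by induction on terms, a network of chains returns the first non-zero entry in a fixed list of variables. If it computes a rule, then every variable is in the list, and deleting repetitions shows that the rule is lexicographic.
\end{proof}

By (c) and Proposition~\ref{prop:decisive}, the optimal width can be attained without silent agents and with at most one analyst of width greater than two.

\begin{prop}\label{prop:hierarchy}
Every rule on $n$ sources has width at most $n$. The width of $v_Q$ is the width of $Q$. No finite set of rules generates all rules.
\end{prop}
\begin{proof}
The only rule on one source is lexicographic. For $n\geq2$, colouring each tie $x$ by an element of $x^+$ shows that $\chi(G_f)\leq n$. The second statement follows from Propositions~\ref{prop:dilworth} and~\ref{prop:width}. For the third, a finite set of rules generates only rules of bounded width, whereas $W(u_n)=n$.
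\end{proof}

When the width is not restricted, three levels of analysts are enough, and none of the analysts needs to rank anybody.

\begin{prop}\label{prop:depth}
Every rule is computed by a network of depth at most three over $\{u_m:m\geq1\}$.
\end{prop}
\begin{proof}
For $z\in f^{-1}(1)$, let $g_z$ be the verdict of an analyst with the following pairwise incomparable sources: $x_i$ for each $i$ with $z_i\geq0$, and $x_i\oplus x_j$ for each $i\in z^+$ and $j\in[n]$. As $z^+\neq\emptyset$, we have $g_z(z)=1$.

Suppose that $g_z(x)=1$, so that $x\neq0$ and all these sources are non-negative at $x$. If $x\geq0$, then $f(x)=1$ by~\eqref{eq:unmixed}. Otherwise, choose $j\in x^-$. For $i\in z^+$, the inequality $x_i\oplus x_j\geq0$ forces $x_i=1$. Hence $x\geq z$, and again $f(x)=1$.

By oddness, $g_z(x)\in\{0,f(x)\}$ for all $x$ and $z$, and $g_z(x)=f(x)$ for some $z$. So $f$ is the verdict of an analyst whose pairwise incomparable sources are the $g_z$.
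\end{proof}

Analysts of width $w$ correspond to the complete graph on $w$ vertices. We next show that every connected graph has a similar role.

\begin{prop}\label{prop:graphs}
Let $H$ be a finite connected loopless graph with at least one edge. There is a rule $r_H$ such that $G_{r_H}$ and $H$ have homomorphisms to each other and, for every rule $f$,
$$
f\in[\{\oplus,r_H\}]\quad\text{if and only if}\quad G_f\text{ has a homomorphism to }H.
$$
Moreover, there are continuum many closed classes containing $\oplus$.
\end{prop}
\begin{proof}
Let $H$ have vertex set $[m]$. For $y\in\three^m$, put $\alpha(y)=1$ if some vertex in $y^+$ is adjacent to all vertices in $y^-$, and $\alpha(y)=0$ otherwise. The map $\alpha$ is monotone, and $r(y)=\alpha(y)-\alpha(-y)$ is a rule. Its ties form the two sets
$$
B=\{y:\alpha(y)=\alpha(-y)=1\}\qquad\text{and}\qquad C=\{y\neq0:\alpha(y)=\alpha(-y)=0\}.
$$
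If $y\in B$ is adjacent to a tie $y'$, then $\alpha(-y')\geq\alpha(y)=1$, so $y'\in B$. Thus $C$ is a union of components. Let $r_H=r_\psi$, where $\psi$ is the restriction to $C$ of a lexicographic rule. By Proposition~\ref{prop:patch}, $r_H$ is a rule with set of ties $B$.

Send $y\in B$ to a vertex in $y^+$ that is adjacent to all of $y^-$. This is a homomorphism to $H$, since the image of a neighbour of $y$ lies in $y^-$. Conversely, let $N(v)\neq\emptyset$ be the neighbourhood of a vertex $v$. The map $v\mapsto e_v-\one_{N(v)}$ takes values in $B$ and sends edges to compatible pairs.

The graph $G_\oplus$ is a single edge. So if $f\in[\{\oplus,r_H\}]$, then each component of $G_f$ has a homomorphism to $H$ by Proposition~\ref{prop:sound}. Conversely, a homomorphism $G_f\to H$ yields a morphism $T_f\to B$ by Proposition~\ref{prop:lift}, and Proposition~\ref{prop:complete} applies.

For the last statement, we use the existence of finite connected non-bipartite graphs $H_1,H_2,\dots$ with no homomorphism between any two of them (see~\cite{hn}). Let $S$ be a set of indices, and suppose that $r_{H_i}$ is generated by $\oplus$ and the $r_{H_j}$ with $j\in S$. As $H_i$ maps into one component of $G_{r_{H_i}}$, Proposition~\ref{prop:sound} gives a homomorphism from $H_i$ to an edge or to some $H_j$ with $j\in S$. Hence $i\in S$, and different sets $S$ give different closed classes.
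\end{proof}

\section{A Case Study in Cautious Attribution}\label{sec:case}

We apply Proposition~\ref{prop:width} to an organization that receives reports on a cyber-attack from $n$ sources and wants its analysts to follow the majority, except when the evidence is too divided.

\subsection{The Set-Up}

We consider two policies. Under the first, a minority of $k$ sources blocks the verdict, where $1\leq k\leq n/2$:
$$
b_{n,k}(x)=\begin{cases}0&\text{if } |x^+|\geq k\text{ and }|x^-|\geq k,\\ \sgn\Sigma x&\text{otherwise.}\end{cases}
$$
Under the second, a disputed claim needs a lead of two:
$$
d_n(x)=\begin{cases}0&\text{if $x$ is mixed and } |\Sigma x|\leq1,\\ \sgn\Sigma x&\text{otherwise.}\end{cases}
$$
Both maps are odd and faithful. The first equals $1$ exactly when $\Sigma x>0$ and $|x^-|<k$. The second equals $1$ exactly when $\Sigma x\geq2$ or $0\neq x\geq0$. These conditions are upward closed, so both policies are rules.

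\subsection{A Blocking Minority}

The Kneser graph $K(n,k)$ has the $k$-subsets of $[n]$ as vertices, two of them being adjacent when they are disjoint. Lov\'asz~\cite{lov} proved that $\chi(K(n,k))=n-2k+2$ for $1\leq k\leq n/2$.

\begin{prop}\label{prop:jury}
If $1\leq k\leq n/2$, then $W(b_{n,k})=n-2k+2$.
\end{prop}
\begin{proof}
Call a tie $x$ \emph{large} if $|x^+|,|x^-|\geq k$, and \emph{small} otherwise. A small tie satisfies $|x^+|=|x^-|<k$. If $y$ is adjacent to a small tie $x$, then $|y^+|\leq|x^-|<k$, so $y$ is small too. Then $x+y\leq0$ and $\Sigma(x+y)=0$, whence $y=-x$. So the small ties form isolated edges.

Sending a large tie $x$ to any $k$-subset of $x^+$ is a homomorphism to $K(n,k)$. Sending a $k$-set $S$ to $\one_S-\one_{[n]\setminus S}$ is a homomorphism in the other direction. Hence the tie graph has chromatic number $n-2k+2\geq2$, and Proposition~\ref{prop:width} applies.
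\end{proof}

\subsection{A Lead of Two}

A family of sets is \emph{intersecting} if any two of its members, distinct or not, have a common element. Let $\lambda(q)$ be the number of maximal intersecting families of subsets of $[q]$. Its values for $q=1,\dots,6$ are $1,2,4,12,81,2646$ (see~\cite{hm}). Put
$$
\Lambda(n)=\min\{q:\lambda(q)\geq n\}.
$$
The next result is proved in Appendix~\ref{app}.

\begin{prop}\label{prop:lead}
Let $n\geq3$. Then $\omega(G_{d_n})=3$ and
$$
\Lambda(n)\leq W(d_n)\leq\Lambda(n)+1 .
$$
If $\Lambda(n)\geq64$, then $W(d_n)=\Lambda(n)$. In particular, $W(d_n)=(1+o(1))\log_2\log_2n$.
\end{prop}

\subsection{Summary}

Plain majority has width two for any number $n\geq2$ of sources, because a tie $x$ is then adjacent only to $-x$. Caution changes this. With twelve sources and a blocking minority of three, some analyst must face eight pairwise incomparable sources, however many analysts are employed.

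Even a lead of two requires unbounded width, and this is caused by silent sources. On profiles in which everybody speaks, $d_n$ agrees with $b_{n,\lfloor n/2\rfloor}$, whose width is at most three. The growth also cannot be detected by counting times as in Proposition~\ref{prop:clique}, since the clique number stays equal to three.

\section{Related Work}\label{sec:related}

The verdict $v_Q$ and the constraint on times come from \emph{Time-Stamped Claim Logic}~\cite{rskv}. The fact that verdicts satisfy this constraint is the soundness of the rule called KP there. An extension of the logic with events is studied in~\cite{rrsv}. To our knowledge, the rules obtained by composing these verdicts have not been investigated.

\emph{Representative systems}, introduced by Murakami~\cite{mur}, are networks of weighted majority votes $\sgn\sum_i w_ix_i$ on $\three$. They were characterized by Fishburn~\cite{fis71} and Fine~\cite{fine}. In the form given in~\cite{fis75}, the main condition is that the ties split into two opposite sets, neither containing $x,y$ with $x+y\leq0$. This is bipartiteness of $G_f$, so the idea of examining such pairs of ties is theirs, and we claim no novelty for the bipartite condition. Their characterization, for rules, is recovered from Propositions~\ref{prop:sound} and~\ref{prop:width}, because the tie graph of a majority vote with positive weights consists of isolated edges. What we add is the criterion for arbitrary sets of rules generating $\oplus$, and the levels $w\geq3$, which contain rules that no representative system computes. Fishburn~\cite{fis75} also showed that representative systems need an unbounded number of levels, in contrast with Proposition~\ref{prop:depth}.

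The \emph{priority operators} of Andr\'eka, Ryan and Schobbens~\cite{ars} combine preference relations along a partial order, much as $v_Q$ combines claims. All finitary priority operators can be expressed with two binary ones. Their setting distinguishes conflict from indifference, whereas a verdict reports both as silence. Proposition~\ref{prop:hierarchy} shows that with this identification no finite set of operations is enough. The \emph{trust networks} of Gatterbauer and Suciu~\cite{gs} also reduce to binary ones. They allow cycles, but each user ranks sources by a total preorder and ties are broken arbitrarily.

In the theory of \emph{simple games}, the dimension of a game is the least number of weighted games of which it is the intersection~\cite{tz}, and colourings of losing coalitions are used to bound it~\cite{kw}. The equivalence of (b) and (c) in Proposition~\ref{prop:width} is in this spirit. The equivalence with (a) is of a different kind, as it concerns networks of every shape and depth. In \emph{clone theory}, the existence of continuum many closed classes of three-valued functions goes back to Yanov and Muchnik~\cite{ym}. Proposition~\ref{prop:graphs} finds that many among the classes of rules that contain two-member majority.

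Several \emph{colouring arguments} in Appendix~\ref{app} are known. The graph $L_1$ used there is the universal graph for local $3$-colourings of Erd\H{o}s et al.~\cite{efhkrs}, who showed that its chromatic number is unbounded. The function $\Lambda$ appears in the formula of Ho\c{s}ten and Morris~\cite{hm} for the order dimension of complete graphs, and our use of maximal intersecting families follows that idea. The colourings of shift graphs are classical~\cite{he,fhrt}. We include their short proofs. Our contribution there is the reduction of the whole tie graph of $d_n$ to these graphs.

\section{Concluding Remarks and Future Work}\label{sec:conc}

We showed that finite networks of analysts compute all rules and that, for $w\geq2$, width $w$ suffices exactly when the tie graph is $w$-colourable. Finiteness of the trust orders is essential. On an infinite ascending chain whose agents repeat $x_1,\dots,x_n$ cyclically, conditions (i) and (ii) of Section~\ref{sec:networks} yield $u_n$.

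Several questions remain open. Our constructions can produce very large networks, and we have not studied how size trades against width. The threshold $\Lambda(n)\geq64$ in Proposition~\ref{prop:lead} is enormous, and we do not know whether $W(d_n)=\Lambda(n)$ for every $n\geq3$. It would also be interesting to describe the closed classes that do not contain $\oplus$, and to treat analysts who consult each other in cycles.

\begin{thebibliography}{99}

\bibitem{ars} H.~Andr\'eka, M.~Ryan, and P.-Y.~Schobbens. Operators and laws for combining preference relations. \emph{Journal of Logic and Computation}, 12(1):13--53, 2002.

\bibitem{bp} K.~A.~Baker and A.~F.~Pixley. Polynomial interpolation and the Chinese remainder theorem for algebraic systems. \emph{Mathematische Zeitschrift}, 143:165--174, 1975.

\bibitem{dil} R.~P.~Dilworth. A decomposition theorem for partially ordered sets. \emph{Annals of Mathematics}, 51:161--166, 1950.

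\bibitem{efhkrs} P.~Erd\H{o}s, Z.~F\"uredi, A.~Hajnal, P.~Komj\'ath, V.~R\"odl, and \'A.~Seress. Coloring graphs with locally few colors. \emph{Discrete Mathematics}, 59:21--34, 1986.

\bibitem{fine} K.~Fine. Some necessary and sufficient conditions for representative decision on two alternatives. \emph{Econometrica}, 40(6):1083--1090, 1972.

\bibitem{fis71} P.~C.~Fishburn. The theory of representative majority decision. \emph{Econometrica}, 39(2):273--284, 1971.

\bibitem{fis75} P.~C.~Fishburn. Three-valued representative systems. \emph{Mathematical Systems Theory}, 9:265--280, 1975.

\bibitem{fhrt} Z.~F\"uredi, P.~Hajnal, V.~R\"odl, and W.~T.~Trotter. Interval orders and shift graphs. In \emph{Sets, Graphs and Numbers}, pages 297--313. North-Holland, 1992.

\bibitem{gs} W.~Gatterbauer and D.~Suciu. Data conflict resolution using trust mappings. In \emph{Proceedings of SIGMOD}, 2010. arXiv:1012.3320.

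\bibitem{he} C.~C.~Harner and R.~C.~Entringer. Arc colorings of digraphs. \emph{Journal of Combinatorial Theory, Series B}, 13:219--225, 1972.

\bibitem{hn} P.~Hell and J.~Ne\v{s}et\v{r}il. \emph{Graphs and Homomorphisms}. Oxford University Press, 2004.

\bibitem{hm} S.~Ho\c{s}ten and W.~D.~Morris, Jr. The order dimension of the complete graph. \emph{Discrete Mathematics}, 201:133--139, 1999.

\bibitem{kw} S.~Kober and S.~Weltge. Improved lower bound on the dimension of the EU council's voting rules. arXiv:2003.11366, 2020.

\bibitem{lov} L.~Lov\'asz. Kneser's conjecture, chromatic number, and homotopy. \emph{Journal of Combinatorial Theory, Series A}, 25:319--324, 1978.

\bibitem{mur} Y.~Murakami. Formal structure of majority decision. \emph{Econometrica}, 34:709--718, 1966.

\bibitem{rrsv} J.~Ramos, J.~Rasga, C.~Sernadas, and L.~Vigan\`o. Event-based time-stamped claim logic. \emph{Journal of Logical and Algebraic Methods in Programming}, 121, 2021.

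\bibitem{rskv} J.~Rasga, C.~Sernadas, E.~Karafili, and L.~Vigan\`o. Time-stamped claim logic. arXiv:1907.06541, 2019.

\bibitem{tz} A.~D.~Taylor and W.~S.~Zwicker. \emph{Simple Games}. Princeton University Press, 1999.

\bibitem{ym} Yu.~I.~Yanov and A.~A.~Muchnik. On the existence of $k$-valued closed classes without a finite basis. \emph{Doklady Akademii Nauk SSSR}, 127:44--46, 1959.

\end{thebibliography}

\appendix
\section{The Remaining Proof of Section~\ref{sec:case}}\label{app}

\begin{prop}[Proposition~\ref{prop:lead} restated]
Let $n\geq3$. Then $\omega(G_{d_n})=3$ and $\Lambda(n)\leq W(d_n)\leq\Lambda(n)+1$. If $\Lambda(n)\geq64$, then $W(d_n)=\Lambda(n)$. In particular, $W(d_n)=(1+o(1))\log_2\log_2n$.
\end{prop}
\begin{proof}
Put $G=G_{d_n}$ and $q=\Lambda(n)$. Since $G$ has an edge, $W(d_n)=\chi(G)$ by Proposition~\ref{prop:width}. We identify sets of ties with the subgraphs they induce. Recall that a maximal intersecting family is upward closed and contains exactly one set from each complementary pair.

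\medskip\noindent
(1) \emph{Reduction to sum $-1$.} Let $L$ be the set of ties with $\Sigma x=-1$. Given a tie $x$, keep one positive entry fixed and lower the other entries, one unit at a time, towards $-1$. The sum starts at a value $\geq-1$ and ends at $2-n\leq-1$. So we meet some $x'\leq x$ with sum $-1$ and a positive entry, that is, $x'\in L$. The map $x\mapsto x'$ preserves compatibility. Hence $\chi(G)=\chi(L)$ and $\omega(G)=\omega(L)$.

Let $L_1\subseteq L$ consist of the profiles
$$
\langle b;a,c\rangle=e_b-e_a-e_c\qquad(a,b,c\text{ distinct}).
$$
Its edges are exactly the pairs $\langle b;a,c\rangle$, $\langle a;b,c'\rangle$. The members of $L\setminus L_1$ have supports of size at least five.

\medskip\noindent
(2) \emph{The clique number is $3$.} The three members of $L_1$ with a given support form a triangle. In a clique of $k\geq2$ members of $L$, choose $x$ with $p=|x^+|\geq1$ minimal. The positive sets of the other members are disjoint subsets of $x^-$. So $(k-1)p\leq|x^-|=p+1$, and $k\leq3$.

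\medskip\noindent
(3) \emph{$\chi(L_1)=q$.} Suppose that $L_1$ is properly coloured with colours in $[k]$. For $a\neq b$, let $S(b,a)$ be the set of colours of the profiles $\langle b;a,c\rangle$, as $c$ varies. For fixed $b$, these sets are non-empty, and $S(b,a)\cap S(b,c)$ contains the colour of $\langle b;a,c\rangle$. So they lie in a maximal intersecting family $\cF_b$ on $[k]$. As $S(b,a)$ and $S(a,b)$ are disjoint, $\cF_a\neq\cF_b$. Thus $\lambda(k)\geq n$, and $k\geq q$.

Conversely, let $\cF_1,\dots,\cF_n$ be distinct maximal intersecting families on $[q]$. For $a<b$, choose $S(b,a)\in\cF_b\setminus\cF_a$, and let $S(a,b)\in\cF_a$ be its complement. Colouring $\langle b;a,c\rangle$ by an element of $S(b,a)\cap S(b,c)$ gives a proper $q$-colouring.

\medskip\noindent
(4) \emph{Reduction to shift graphs.} For $r\geq2$, the shift graph $\Sh_r$ has the increasing $r$-tuples from $[n]$ as vertices, with $(i_1,\dots,i_r)$ adjacent to $(i_2,\dots,i_{r+1})$. We claim that the members of $L$ with support of size at least $r$ can be properly coloured with $2+\chi(\Sh_r)$ colours.

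The ties whose first non-zero entry is $1$ form an independent set, because a lexicographic rule preserves compatibility. The same holds for the last non-zero entry. Use two colours for these ties, and send each remaining one to the first $r$ elements of its support. It suffices to show that this is a homomorphism to $\Sh_r$.

Let $x$ and $y$ be adjacent remaining ties, with supports $i_1<i_2<\cdots$ and $j_1<j_2<\cdots$. Let $a<b$ be the least and the greatest element of $\supp x\cup\supp y$. The first and last non-zero entries of $x$ and $y$ are $-1$, so $x+y$ is negative at $a$ and at $b$. Since $x+y\leq0$ and $\Sigma(x+y)=-2$, we get
$$
x+y=-e_a-e_b .
$$
So $a$ belongs to only one of the supports, say $a=i_1<j_1$, and the supports coincide strictly between $a$ and $b$. As $j_{r-1}<j_r\leq b$, it follows that $(i_2,\dots,i_r)=(j_1,\dots,j_{r-1})$. This proves the claim. In particular,
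$$
\chi(L)\leq2+\chi(\Sh_3)\qquad\text{and}\qquad\chi(L\setminus L_1)\leq2+\chi(\Sh_4).
$$

\medskip\noindent
(5) \emph{$\chi(\Sh_3)\leq q-1$.} Take $n$ distinct maximal intersecting families on $[q]$ and keep, in each, only the sets that avoid the element $q$. This gives upward closed families $\cU_1,\dots,\cU_n$ of subsets of $[q-1]$. They are distinct, since a set containing $q$ belongs to the original family exactly when its complement does not. Number them by non-decreasing size. For $a<b$ we can then choose $R(a,b)\in\cU_b\setminus\cU_a$.

If $a<b<c$, then $R(a,b)\in\cU_b$ and $R(b,c)\notin\cU_b$, so $R(a,b)\not\subseteq R(b,c)$. Colour $(a,b,c)$ by an element of $R(a,b)\setminus R(b,c)$. This colouring is proper, because the colour of $(b,c,d)$ lies in $R(b,c)$. Together with (1), (3) and (4), this proves that $q\leq\chi(G)\leq q+1$.

\medskip\noindent
(6) \emph{$\chi(\Sh_4)\leq2s$, where $s=\lceil\log_2q\rceil$.} Since $\binom{2s}{s}\geq2^s\geq q$, we can replace the colours in (5) by distinct $s$-subsets of $[2s]$. Write $B(a,b,c)$ for the set assigned to $(a,b,c)$. Colour $(a,b,c,d)$ by an element of $B(a,b,c)\setminus B(b,c,d)$, which exists because the two sets are different and have the same size. As in (5), this colouring is proper.

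\medskip\noindent
(7) \emph{If $q\geq64$, then $\chi(L)=q$.} By (4) and (6), $L\setminus L_1$ has a proper colouring $\gamma$ with $2s+2$ colours. We have $4(2s+2)\leq q$: for $q=64$ the left-hand side is $56$, and for $q>64$ we have $s\geq7$ and $8(s+1)\leq2^{s-1}<q$. So we can assign pairwise disjoint $4$-subsets of $[q]$ to the colours of $\gamma$.

Each $x\in L\setminus L_1$ has at most three neighbours in $L_1$. Indeed, if $\langle b;a,c\rangle$ is one of them, then $x^+\subseteq\{a,c\}$ and $b\in x^-$. Since $|x^+|\geq2$, this gives $x^+=\{a,c\}$ and $|x^-|=3$, leaving three choices for $b$.

Colour $L_1$ with $[q]$ as in (3). Then give each $x\in L\setminus L_1$ a colour from the $4$-set assigned to $\gamma(x)$ that is not used by its neighbours in $L_1$. The result is a proper $q$-colouring of $L$.

\medskip\noindent
(8) \emph{Growth of $\Lambda$.} Clearly $\lambda(k)\leq2^{2^k}$. For even $k$, the sets of size greater than $k/2$, together with one set from each complementary pair of $k/2$-sets, form a maximal intersecting family. Hence
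$$
\log_2\lambda(k)\geq\frac12\binom{k}{k/2}\geq\frac{2^{k-1}}{k+1}.
$$
The two bounds give $\Lambda(n)=(1+o(1))\log_2\log_2n$.
\end{proof}

\end{document}
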